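# Expressing All Polynomial-Time General Policies with Plain Relational GNNs and Registers

Claude

*Autonomous unpublished manuscript*

## Abstract

General policies for classical planning are often represented with Relational GNNs (R-GNNs). Their power is bounded by a counting logic with few variables, and the usual remedy is to embed tuples of objects. These bounds concern the value given to a single state. In practice, policies are run with a *closed list* that forbids revisiting states, and we show that this changes what they can express.

We extend any STRIPS domain with unary predicates for a fixed number of registers and a finite control. Every general policy computable in time $n^k$ is then executed by one fixed two-layer R-GNN, with $k+3$ registers and $O(n^{k+3})$ internal steps per action. This holds for all instance sizes and however ties are broken. As a result, optimal planning in a domain is polynomial exactly when such a network performs it in polynomially many steps, and the same is true of non-optimal planning in invertible domains. Both ingredients are needed: there is a tractable domain in which no $k$-GNN, for any $k$, succeeds with only one of them.

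## Introduction

A general policy selects actions in every instance of a planning domain, whatever the number of objects. A successful way to obtain one is to train an R-GNN to score states, and to move to the successor with the best score (Ståhlberg, Bonet, and Geffner 2022). The main known obstacle is expressive power. Over binary predicates, an R-GNN cannot separate states that agree on $C_2$, the two-variable logic with counting (Grohe 2021). With a fixed number of layers, it also cannot follow long paths.

Ståhlberg, Bonet, and Geffner (2025) address the first limitation with R-GNN[$t$], which embeds pairs of objects and obtains part of $C_3$. They leave open how much of $C_3$ planning requires, and whether new unary predicates could take the place of tuples. Behind both questions lies a broader one: is any fixed kind of network adequate for all tractable domains?

Their experiments contain a detail that the expressivity analysis does not take into account. The policy moves to the best *unvisited* successor. This looks like a minor safeguard against cycles, since the network never sees the list of visited states, and the policy can learn that a state is unvisited only by visiting it.

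In this paper, we show that the closed list is nonetheless a general-purpose memory, once the state includes a few registers that point to objects. We prove three results.

- A plain two-layer R-GNN with registers executes every polynomial-time general policy. This includes the policies of R-GNN[$t$] and of $k$-GNNs with any polynomial number of layers (Theorem 8).
- These networks characterize tractability. They do so for optimal planning in all domains, and for non-optimal planning in invertible domains. Invertibility can be dropped if ties follow a fixed order and states record the initial situation (Theorem 9).
- Embedding larger tuples does not achieve this. In one tractable, invertible domain, every $k$-GNN fails if either the registers or the closed list is removed (Theorem 10).

The construction uses no object identifiers, random features, or growing precision. Its embeddings are Boolean, and its value function takes three values.

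We begin with related work and background. We then add registers to a domain, turn the closed list into a memory, and use it to simulate Turing machines. An example follows, and the last sections give the expressivity theorems and conclusions.

## Related Work

**Expressive requirements of general policies.** Horčík and Šír (2024) and Drexler et al. (2024) look for states that GNNs fail to distinguish, and their experiments suggest that $C_3$ suffices for common benchmarks. Mao et al. (2023) bound the breadth and depth of relational networks for goal-conditioned policies in terms of a regression width. A recent preprint (arXiv:2612.33608) builds planning tasks that heuristics based on Weisfeiler-Leman colors cannot distinguish. Our lower bound uses the parity construction of Cai, Fürer, and Immerman (1992), applied to whole executions of policies with memory.

**Policies with memory.** Pointers to objects appear in planning programs (Segovia-Aguas, Jiménez, and Jonsson 2021). Registers and internal control states appear in indexical policies (Bonet, Drexler, and Geffner 2024), from which we take the idea. Drexler et al. (2026) let policies mark the decisions that need search, in order to avoid the space taken by open and closed lists. A fixed number of registers holds only $O(\log n)$ bits. Here they serve as addresses into the closed list.

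**Capturing polynomial time.** Fixed-point logic captures polynomial time on ordered structures (Vardi 1982; Immerman 1986), and arbitrary choices can be used to build the order (Abiteboul and Vianu 1991). Logarithmic space with a polynomial write-once memory also gives polynomial time (Irani, Naor, and Rubinfeld 1992). Recording bits in the vertices visited by a path is familiar from the game of Geography (Lichtenstein and Sipser 1980). We use these ideas, together with the recursive tape simulation of Pippenger and Fischer (1979).

Among neural models, polynomial time is reached by transformers that read their own chain of thought (Merrill and Sabharwal 2024). On connected graphs, it is also reached by recurrent GNNs with random initialization, whose depth and precision grow with the input (Rosenbluth and Grohe 2025). In our setting the network is fixed and Boolean, it cannot read the memory, and ties are broken by an adversary.

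## Background

We fix notation for planning, value functions, R-GNNs, counting logics, and time bounds.

### Planning and Generalized Planning

An instance $P$ of a STRIPS domain $D$ has objects, an initial state, and a goal. A state $S$ is a set of ground atoms. It includes the static atoms and an atom $p_g(\bar o)$ for each goal $p(\bar o)$. We add a dummy object $\bot$ that actions do not use, and write nullary atoms as unary atoms on $\bot$. The set of all objects is $\Omega$, and $n=|\Omega|\ge 2$.

A *class* $\mathcal Q$ is a set of solvable instances of $D$ that is closed under renaming objects. It is *closed* if replacing the initial state by a reachable solvable state gives another instance in $\mathcal Q$. It is *invertible* if every transition $(S,S')$ from a reachable state has a reverse transition $(S',S)$.

A *general policy* $\pi$ is a set of state transitions. It solves $P$ if every maximal $\pi$-trajectory from the initial state, finite or infinite, reaches a goal. Such trajectories cannot repeat a state before the goal.

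### Greedy Trajectories and Runs

A *greedy trajectory* of a value function $V$ always moves to a successor of least value. A *run* of $V$ always moves to a successor of least value among those not yet visited. Both stop at a goal, or when no move is available.

We say that $V$ *solves $\mathcal Q$ with a closed list* if all its runs on all instances in $\mathcal Q$ reach the goal. Ties are thus broken arbitrarily. Runs follow the test procedure of Ståhlberg, Bonet, and Geffner (2025), without their cap of 1000 steps.

### Relational GNNs

An R-GNN keeps one embedding $f(o)$ per object, initially zero. In each layer, every atom $p(o_1,\dots,o_m)$ applies $\mathrm{MLP}_p$ to the embeddings of its arguments and sends one message to each. Each object aggregates its messages into a vector $g(o)$ and adds $\mathrm{MLP}_U(f(o),g(o))$ to its embedding. The layers share weights, and the output is
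$$V(S)=\mathrm{MLP}\Big(\sum_{o} f(o)\Big).$$

We use ReLU activations, rational weights, and either sum or max aggregation. A fixed R-GNN can be evaluated in polynomial time.

### Counting Logics

$C_k$ is first-order logic with $k$ variables and counting quantifiers. Two structures satisfy the same $C_k$ sentences iff Duplicator wins the bijective $k$-pebble game (Hella 1996). In each round, Spoiler lifts a pair of pebbles, Duplicator gives a bijection, and Spoiler places the pair on an element and its image. Duplicator wins if the pebbles always define a partial isomorphism.

A value function is *$C_k$-invariant* if it agrees on $C_k$-equivalent states. R-GNNs, R-GNN[$t$], Edge Transformers, and higher-order GNNs are all $C_k$-invariant for some $k$ that does not depend on their depth or embedding dimension.

### Time-Bounded Policies

A *machine* is a deterministic multitape Turing machine. Given a linear order on $\Omega$, each input relation is written on its own tape as a table of bits in lexicographic order. The relation $x=\bot$ is always an input. The machine returns a symbol through its halting state, and a tuple of objects through the final head positions on designated tapes.

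A policy $\pi$ *has time $n^k$* on $\mathcal Q$ if some machine does the following. Given any non-goal state on a $\pi$-trajectory, under any order of the objects, it returns within $n^k$ steps an action whose transition is in $\pi$. We always take $k\ge1$, and at least the arity of every predicate and action schema.

## Parametric Domains with Registers: $D[r,c]$

The extension depends on the domain and on two integers only. The policy resides in the weights of the network.

**Definition 1 (Domain with Registers).** An *operation* on $r$ registers is one of the following:

1. $\mathrm{load}(i)$ puts an arbitrary object of $\Omega$ in register $i$.
2. $\mathrm{move}(\sigma)$, for $\sigma:\{1,\dots,r\}\to\{1,\dots,r,\bot\}$, gives each register $i$ the old content of register $\sigma(i)$, or $\bot$ if $\sigma(i)=\bot$.
3. $\mathrm{act}(a,i_1,\dots,i_m,\sigma)$ applies the schema $a$ to the contents of registers $i_1,\dots,i_m$, and then does $\mathrm{move}(\sigma)$. It is available only if that ground action is applicable.

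A *line* is a tuple $\ell=(q,o_1,q_1,o_2,q_2)$, where $o_1,o_2$ are operations and $q,q_1,q_2\in\{1,\dots,c\}$. Its *label* is $q$, and its *branches* are $(o_1,q_1)$ and $(o_2,q_2)$.

A state of $D[r,c]$ is a triple $(S,\ell,\rho)$ with $\rho\in\Omega^r$. A successor is obtained by choosing a branch $(o,q')$ of $\ell$, applying $o$, and choosing any line with label $q'$. Initially all registers hold $\bot$ and the line is $(1,\mathrm{id},2,\mathrm{id},2)$, where $\mathrm{id}$ is the identity move. The goal is unchanged.

Transitions made by $\mathrm{act}$ are *domain actions*, and the others are *internal steps*.

The extension is again a STRIPS domain. The triple $(S,\ell,\rho)$ is encoded by adding the unary atoms $\mathrm{Line}_\ell(\bot)$ and $\mathrm{Reg}_i(\rho_i)$ to $S$. There is one schema for each line, branch, and next line, and its parameters are the register contents and any loaded object. Each extended state has $O(n)$ successors, and each $S$ has $O(n^r)$ extended states.

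**Definition 2 (Controller).** A *controller* assigns to some labels $q$ a line $\ell_q$ with label $q$, a *rank* in $\{0,1\}$, and optionally a *guard*. A guard is a formula $p(\rho_{i_1},\dots,\rho_{i_m})$, $\rho_i=\rho_j$, or $\rho_i=\bot$, or the negation of one. The controller defines
$$V(S,\ell,\rho)=\begin{cases}\mathrm{rank}(q)&\text{if $\ell=\ell_q$ and the guard of $q$, if any, holds,}\\ 2&\text{otherwise.}\end{cases}$$

We write $(S,q,\rho)$ for $(S,\ell_q,\rho)$.

**Lemma 3.** *The value function of a controller is computed, on instances of all sizes, by one R-GNN with two layers.*

*Proof.* Embeddings have one bit for each register, each line, and each unnegated guard. The atoms $\mathrm{Reg}_i(o)$ and $\mathrm{Line}_\ell(\bot)$ send their own bits. An atom $p(o_1,\dots,o_m)$ sends to $o_1$ the bit for $p(\rho_{i_1},\dots,\rho_{i_m})$ if every $o_j$ has the bit of register $i_j$. All other message entries are zero.

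The update takes the disjunction of the embedding and the messages. It also sets the bit for $\rho_i=\rho_j$ at an object with both register bits, and the bit for $\rho_i=\bot$ at an object with the bit of register $i$ and a line bit. Each bit is sent by at most one atom, so sum and max agree.

After two layers, every bit that should be true is set at exactly one object, and no other bit is set. The readout thus receives a Boolean vector that determines $V$. Each MLP has been specified only on Boolean vectors, and one hidden ReLU layer, with a unit per vector, realizes any such specification. ∎

## The Closed List as a Memory

We now describe a small language whose programs can ask about their own past, and compile it into controllers.

**Definition 4 (Marking Program).** A *marking program* has $d\ge0$ parameters $x_1,\dots,x_d$ and is a sequence of statements. A statement at *depth* $j$ has $x_1,\dots,x_j$ in scope, and the top level has depth $d$. The statements are:

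1. **for** $x_{j+1}$ **do** $B$. This executes the sequence $B$ once for each object, in an arbitrary order that may change every time.
2. **if** $\varphi$ **then** $B$. Here $\varphi$ is a first-order formula over the domain predicates, equality, the test $x=\bot$, and the marks. Nested quantifiers bind $x_{j+1},x_{j+2},\dots$
3. **mark** $M$. Each such statement has its own $j$-ary predicate $M$. It adds $M(x_1,\dots,x_j)$ to the memory of the current state $S$. Every state has its own memory, initially empty.
4. **try** $a(\bar y)$ **with** $\bar w$, for variables $\bar y,\bar w$ in scope. Suppose that $a(\bar y)$ is applicable and leads to $S'$, and that the program has never been started in $S'$ with parameters $\bar w$. Then the current call is abandoned and that call begins. Otherwise the statement is skipped.

An execution starts in the initial state with all parameters equal to $\bot$. It succeeds on reaching a goal, and fails on reaching the end of the program. The *width* is the largest index of a variable.

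For example, consider the following *recorded loop*. Here and below, we omit leading arguments of marks that are just the enclosing variables.

> **for** $t$ **do**
> &emsp; **for** $y$ **do** { **if** $\mathrm{Seen}(y)$ **then** **mark** $\mathrm{Before}$ }
> &emsp; **mark** $\mathrm{Seen}$
> &emsp; $B$

Then $\mathrm{Before}(t,y)$ holds iff iteration $y$ preceded iteration $t$. A recorded loop therefore defines a linear order on $\Omega$. Within iteration $t$, the previous iteration is the $y$ that satisfies
$$\mathrm{Before}(t,y)\wedge\neg\exists z\,[\mathrm{Before}(t,z)\wedge\mathrm{Before}(z,y)].\tag{1}$$
After the loop, the last iteration is the $y$ that satisfies $\neg\exists z\,\mathrm{Before}(z,y)$.

**Theorem 5 (Compilation).** *For every marking program of width at most $r$, there are a number $c$ and a controller over $D[r,c]$ with the following property. If all executions of the program succeed on $P$, then every run of the controller reaches the goal, and its domain actions are those of some execution.*

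*Proof.* Every occurrence of a statement or subformula is compiled into a *piece* with labels of its own. A piece has an entry and an exit, or two exits, true and false, for a formula. At the entry and exits of a piece of depth $j$, the first $j$ registers hold $x_1,\dots,x_j$ and the others hold $\bot$.

Unless stated otherwise, labels have rank 1 and operations are the identity. A line with one branch lists it twice. Label 2, called $\mathrm{Begin}$, has rank 0 and leads to the entry of the program.

Quantifiers will be evaluated by loops. Calls in the same state have different parameters, and a loop uses each value once. Hence:

> (∗) In each state $S$, each piece is entered at most once with given values of the variables in scope.

So when a piece is entered, the extended states that it uses for those values are unvisited. The only exceptions are $\mathrm{Begin}$ and the tunnels defined below, which are shared on purpose.

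We check, by induction along the run, that every piece implements its statement or formula and always has an unvisited successor of value at most 1. Successors of value 2 are then never chosen.

*Sequences, conditionals, and connectives.* These connect exits to entries. An atomic formula that is not a mark branches to two labels, guarded by the formula and by its negation.

*Loops.* A loop over register $i$ uses a label $A$ of rank 0 and a label $E$. The entry goes to $A$ by $\mathrm{load}(i)$, and the body leads from $A$ to $E$. One branch of $E$ returns to $A$ by $\mathrm{load}(i)$. The other resets register $i$ to $\bot$ and goes to the exit.

For the current contents of the other registers, the state with label $A$ and object $o$ in register $i$ is visited iff this loop has already used $o$. Since $A$ has lower rank than the exit, the run uses every object once and then leaves. An existential quantifier is the same loop, except that it resets the register and takes the true exit as soon as its subformula holds. Universal quantifiers are obtained by negation.

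*Actions.* A **try** statement has two branches. One goes to $\mathrm{Begin}$ by an $\mathrm{act}$ operation that puts $\bar w$ in the first $d$ registers and $\bot$ in the others. The other goes to the exit. The first is taken exactly when the action is applicable and that call has not been made before.

*Tunnels.* Let $\tau$ be an occurrence of an atom $M(x_{i_1},\dots,x_{i_j})$ at depth $h$. It has two labels $F_\tau$ and $K_\tau$ of rank 0. Its test, and the unique statement that marks $M$, use the following lines, all with identity operations.

| Label | Branch of rank 0 | Branch of rank 1 |
|---|---|---|
| $\mathrm{Read}_\tau$ | $F_\tau$ | $\mathrm{True}_\tau$ |
| $\mathrm{Write}_\tau$ | $K_\tau$ | $\mathrm{Written}_\tau$ |
| $F_\tau$ | $K_\tau$ | $\mathrm{Written}_\tau$ |
| $K_\tau$ | $F_\tau$ | $\mathrm{False}_\tau$ |

For fixed $S$ and $\rho$, we call the pair $(S,F_\tau,\rho),(S,K_\tau,\rho)$ a *tunnel*. If both states are unvisited, the run passes through them in one of two directions:
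$$\mathrm{Read}_\tau\to F_\tau\to K_\tau\to\mathrm{False}_\tau,\qquad \mathrm{Write}_\tau\to K_\tau\to F_\tau\to\mathrm{Written}_\tau .$$
In each case the last step takes the branch of rank 1, because the other branch leads to the state just left. If both states are visited, $\mathrm{Read}_\tau$ goes directly to $\mathrm{True}_\tau$, and $\mathrm{Write}_\tau$ goes directly to $\mathrm{Written}_\tau$. No other case arises, since every passage visits both states. The direction of travel is what separates a reader from a writer, although they visit the same two states.

*Marking.* Suppose **mark** $M$ is entered with values $o_1,\dots,o_j$. It treats each occurrence $\tau$ of $M$ in turn:

1. It skips $\tau$ if $i_s=i_t$ but $o_s\neq o_t$ for some $s,t$.
2. It moves each $o_s$ to register $i_s$ and resets the other registers.
3. It runs nested loops over the remaining registers among $1,\dots,h$. Their body goes from $\mathrm{Write}_\tau$ to $\mathrm{Written}_\tau$.
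4. It moves $o_1,\dots,o_j$ back and resets the other registers.

The label and registers determine $o_1,\dots,o_j$ throughout. By (∗), the states used outside the tunnels are therefore new. At the end, every tunnel of $\tau$ in $S$ with $\rho_{i_s}=o_s$ for all $s$, and with $\bot$ beyond register $h$, has been visited.

*Testing a mark.* The piece for $\tau$ has entry $\mathrm{Read}_\tau$ and exits $\mathrm{True}_\tau$ and $\mathrm{False}_\tau$. By (∗), no earlier test has used the current tunnel. It is therefore visited iff a marking has passed through it, that is, iff $M(x_{i_1},\dots,x_{i_j})$ is in the memory of $S$.

The run thus follows an execution of the program, and its ties determine the orders of the loops. That execution succeeds, so the run reaches the goal. ∎

## Simulating Machines with Few Registers

Naming both a time step and a tape cell of an $n^k$-step computation takes $2k$ objects. The recursion below reduces this to $k+3$, because a short interval of time can affect only a short interval of tape.

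We write $R(\bar y):=\varphi$ for nested loops over $\bar y$ around **if** $\varphi$ **then** **mark** $R$.

**Lemma 6.** *Consider a machine that halts within $n^k$ steps and has input relations of arity at most $k$. Suppose that, at some point of a marking program, formulas define these relations and a linear order on $\Omega$. Then there is a sequence of statements, without **try**, after which quantifier-free formulas define the output of the machine. If the given formulas are quantifier-free, it uses at most $k+3$ variables beyond those in scope.*

*Proof.* First define marks for the minimum, maximum, and successor of the order, using three variables. Objects now serve as digits in base $n$. The tapes are two-way infinite, the heads start at cell 0, and the machine idles after halting. The *content* of a cell is its symbol, together with the machine state if a head is on it.

A *$j$-block* is an interval of $n^j$ cells that starts at a multiple of $n^j$. The *$j$-window* of a head consists of the $j$-block that contains it and the two adjacent ones. The head cannot leave this window in $n^j$ steps.

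A cell of the window is named by a block position $b\in\{-1,0,1\}$ and $j$ digits. A *$j$-snapshot* describes one such window on each tape. It is a finite family of marks with $j$ digit arguments, one mark for each tape, block position, and content.

We define a fragment $\mathrm{Sim}_j$, placed inside $k-j$ loops. Given a snapshot $\mathrm{In}_j$ of the $j$-windows of the heads, it produces a snapshot $\mathrm{Out}_j$ of the same windows $n^j$ steps later. The fragment $\mathrm{Sim}_0$ applies the transition function, which needs no quantifiers.

For $j\ge1$, $\mathrm{Sim}_j$ is a recorded loop over $t$ with the following body.

1. Define the $j$-snapshot $\mathrm{Pre}(t,\cdot)$. It is $\mathrm{In}_j$ in the first iteration. Otherwise it is $\mathrm{Post}(y,\cdot)$, where $y$ is the previous iteration, given by (1).
2. For each tape, mark the pair $(b,h)$ that names the $(j-1)$-block of $\mathrm{Pre}(t,\cdot)$ containing the head. Here $h$ is the leading digit, and the other $j-1$ digits are quantified existentially.
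3. Define $\mathrm{In}_{j-1}$ by copying that block and its two neighbors. The neighbors of $(b,h)$ are determined by the minimum, maximum, and successor marks.
4. Execute $\mathrm{Sim}_{j-1}$.
5. Define $\mathrm{Post}(t,\cdot)$ as $\mathrm{Pre}(t,\cdot)$ with these three blocks replaced by $\mathrm{Out}_{j-1}$.

After the loop, define $\mathrm{Out}_j$ as $\mathrm{Post}(y,\cdot)$ for the last iteration $y$.

Before any iteration, a head has moved at most $n^j-n^{j-1}$ cells. Its $(j-1)$-window thus lies inside the original $j$-window, and step 3 is well defined. By induction on $j$, each iteration advances the machine by $n^{j-1}$ steps, whatever the order of the loop. The $n$ iterations advance it by $n^j$ steps.

We now count variables.

| Definition | Loop variables | Quantified variables |
|---|---|---|
| Step 1 | $k+1$ | 2, for formula (1) |
| Step 2 | $k-j+2$ | $j-1$ |
| Step 3 | $k$ | 2, for the head block and the copied block |
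| Step 5 | $k+1$ | 1, for the head block |
| $\mathrm{Out}_j$ | $k$ | 2, for the last iteration |

No row exceeds $k+3$.

Finally, $\mathrm{In}_k$ is defined directly from the input formulas, since the bit for $p(o_1,\dots,o_m)$ is in the cell with digits $(\min,\dots,\min,o_1,\dots,o_m)$. From $\mathrm{Out}_k$, with $k$ variables, define a nullary mark for each halting state and a unary mark for each returned object. ∎

## Example: Corridors with Parity Locks

The following domain separates the model from higher-order GNNs. An agent starts in a hall with doors to several corridors. It must reach the end of one of them and execute $\mathrm{finish}$. A corridor is a chain of locations whose links are of two kinds.

- To cross a link given by atoms $\mathrm{Option}(l,l',v)$, the agent selects one such $v$ and makes $\mathrm{Chosen}(v)$ true. Crossing back deletes that atom.
- To cross a link given by atoms $\mathrm{Allowed}(l,l',v_1,v_2,v_3)$, in either direction, the three values in one such atom must be chosen.

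Doors can be crossed in both directions. The action $\mathrm{finish}$ makes the goal true and disables every action except its own inverse. All of this is expressible in STRIPS.

Let $H$ be a connected 3-regular graph with ordered vertices and edges, and let $u_0$ be a vertex. A corridor over $H$ has its own values $(e,0)$ and $(e,1)$ for each edge $e$. It has one Option link for each edge, offering these two values, followed by one Allowed link for each vertex.

In the *even* corridor, the link of a vertex allows the values of its three edges whose bits have even sum. The *odd* corridor differs only in requiring an odd sum at $u_0$. The even corridor can be crossed by choosing all zeros. The odd one cannot be crossed, because summing the conditions counts each bit twice.

Let $\mathcal Q_{\mathrm{par}}$ be the class of instances with one even corridor and any number of odd ones, all over the same $H$. It is invertible. The reachable states form a tree rooted at the initial state, with all goals at the same depth. An optimal plan goes up to the nearest state that has a goal below it, and then goes down. Gaussian elimination over $\mathbb F_2$ decides whether a state has a goal below it. Hence $\mathcal Q_{\mathrm{par}}$ has an optimal polynomial-time policy.

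The next lemma is the argument of Cai, Fürer, and Immerman (1992) in this encoding.

**Lemma 7.** *If $H$ has treewidth at least $2K$, Duplicator wins the bijective $K$-pebble game on the even and odd corridors, with bijections that fix every location.*

*Proof.* A robber can evade $2K$ cops on $H$ (Seymour and Thomas 1993). Regard a pebble on a value of $e$ as two cops on the endpoints of $e$.

Duplicator maintains a robber position $u$ and an edge set $Y$ whose odd-degree vertices are $\{u_0\}\triangle\{u\}$. Swapping the two values of each edge in $Y$ preserves all atoms except the Allowed atoms of $u$. No value of an edge at $u$ is pebbled, so this map is a partial isomorphism on the pebbles.

When Spoiler lifts a pair, Duplicator considers each edge $e$. It takes the path $Z_e$ along which the robber would escape if cops landed on the endpoints of $e$. Its bijection swaps the values of $e$ iff $e\in Y\triangle Z_e$. The path avoids the standing cops, so it contains no pebbled edge. If Spoiler pebbles a value of $e$, Duplicator replaces $Y$ by $Y\triangle Z_e$ and moves the robber along $Z_e$. ∎

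## On the Expressivity of R-GNNs with Registers

We can now state what plain R-GNNs express under the closed-list rule.

**Theorem 8 (Execution of Polynomial-Time Policies).** *Let $\mathcal Q$ be a class over any STRIPS domain $D$.*

1. *Let $\pi$ be a policy that solves $\mathcal Q$ and has time $n^k$. For some $c$, a two-layer R-GNN over $D[k+3,c]$ solves $\mathcal Q$ with a closed list. In every run, the domain actions form a $\pi$-trajectory, and each is preceded by $O(n^{k+3})$ internal steps.*
2. *Let $U$ be a polynomial-time value function over $D$ that is invariant under renaming and solves $\mathcal Q$ with a closed list. For some $r$ and $c$, a two-layer R-GNN over $D[r,c]$ does so too, and each of its runs performs the actions of a run of $U$.*

*Proof.* By Theorem 5 and Lemma 3, it suffices to give marking programs. Both have no parameters, so an applicable **try** is skipped exactly when its target state has been visited. Both begin by building an order with a recorded loop.

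For part 1, apply Lemma 6 to the machine of $\pi$. Then, for each schema $a$, loop over $\bar y$ and try $a(\bar y)$ if it is the output. The width is at most $k+3$. Since $\pi$-trajectories do not repeat states, the action is never skipped, and all executions succeed. The bound on internal steps holds because each state of $D$ has $O(n^{k+3})$ extended states.

For part 2, let $D$ have $s$ schemas, of arity at most $m$. Use $s$ consecutive copies of $m$ nested loops, so that there are at least as many iterations as ground actions. In each iteration, use Lemma 6 to find an applicable action, not yet tried, whose successor has least $U$-value. Mark this action, and then try it.

The set of tried actions is an input to the machine. It is defined by quantifying existentially over the loop variables of these marks. The first action that is not skipped leads to an unvisited successor of least value. Such a successor exists because every run of $U$ succeeds. ∎

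Part 2 covers R-GNN[$t$], Edge Transformers, and $k$-GNNs, with polynomially many layers and bits of precision.

The parameter $r$ trades expressive power against time. A run takes $O(n^r)$ steps at each state of $D$, with $O(n)$ evaluations of $V$ per step. If $a\ge1$ bounds the predicate arities, this amounts to $O(n^{r+a+1})$ arithmetic operations on a random-access machine. In the other direction, Theorem 8 shows that $r$ registers provide $n^{r-3}$ Turing machine steps.

A planner is not a policy, because replanning in each state need not make progress. The next theorem starts from planners.

**Theorem 9 (Characterization of Tractability).** *Call $\mathcal Q$ R-GNN-solvable if an R-GNN over some $D[r,c]$ solves it with a closed list in polynomially many steps.*

1. *If $\mathcal Q$ is closed, optimal plans for $\mathcal Q$ can be computed in polynomial time iff $\mathcal Q$ is R-GNN-solvable by runs whose domain actions form optimal plans.*
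2. *If $\mathcal Q$ is invertible, plans for $\mathcal Q$ can be computed in polynomial time iff $\mathcal Q$ is R-GNN-solvable.*
3. *The equivalence in part 2 holds for every class if states contain static copies of the initial atoms, and ties between loads are broken by an order on the objects that is fixed during the run.*

*Two layers suffice in all cases.*

*Proof.* A run of polynomial length can be computed in polynomial time, and deleting its internal steps leaves a plan. This proves the three "if" directions.

*Part 1.* Run the optimal planner, with a clock, on each successor of the current state, and check the result. Since $\mathcal Q$ is closed, this yields the optimal cost of every solvable successor, and no valid plan for the others. The policy that decreases the optimal cost therefore has polynomial time, and its trajectories have polynomial length. Apply Theorem 8.

*Part 2.* Memory is attached to states, so the plan must be carried from each state to the next. The program does this one piece at a time, using its parameters as a *message*. A message consists of a tag from a finite set and a bounded number of objects. The tag is encoded by which of the first parameters equal $\bot$, and the all-$\bot$ tuple is the message $\mathrm{Start}$.

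Each call first marks its message as received. It marks it as $\mathrm{First}$ if no message in this state has that mark. It then executes a recorded loop. The formula
$$\exists\bar w\,[\mathrm{First}(\bar w)\wedge\mathrm{Before}(\bar w,x,y)]$$
defines the same order in all calls in the same state. By Lemma 6, the call can apply any polynomial-time machine to this order, the state, the received messages, and the current message. It then tries the action and message that the machine returns.

Let $a_1,\dots,a_L$ be the plan computed in the initial state under its order, with cycles removed and cut at the first goal. It visits distinct states $S_0,\dots,S_L$. Let $t_1,\dots,t_{L+1}$ be the first tuples of $\Omega^e$ in that order, where $e$ is a constant with $n^e>L$. Call $(t_j,a_j,t_{j+1})$ *item $j$*. The machine acts as follows.

- On a message $\mathrm{Item}(t,a,t',b)$, it returns the action $b$ with the message $\mathrm{Ack}(t)$.
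- On any other message, in a state $S_{i-1}$, it first recovers items $i,\dots,L$. If $\mathrm{Start}$ has been received here, it runs the planner. Otherwise it follows the chain of received items from the received message $\mathrm{Go}(t_i)$.
  - If $\mathrm{Ack}(t_j)$ is missing for some $i<j\le L$, it returns $a_i$ with $\mathrm{Item}(t_j,a_j,t_{j+1},b)$, where $b$ is an action that leads from $S_i$ back to $S_{i-1}$.
  - Otherwise it returns $a_i$ with $\mathrm{Go}(t_{i+1})$.

By induction on $i$, items $i+1,\dots,L$ have all reached $S_i$ when $\mathrm{Go}(t_{i+1})$ arrives there, so the recovery is always possible. No state receives the same message twice, so no **try** is skipped. The goal is reached after $O(L^2)$ domain actions. Apply Theorem 5 and Lemma 3.

*Part 3.* In the controllers of Theorem 5, the only ties that a run meets are between objects loaded into one register. Under the assumption, a recorded loop thus yields the same order in every state. From this order and the initial atoms, the machine recomputes the same cycle-free plan in every state. It finds the current state on that plan and returns the next action. The proof of Theorem 5 shows that the run follows this successful execution. ∎

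Finally, neither ingredient can be replaced by a more expressive network.

**Theorem 10 (Need for Both Ingredients).** *Let $D$ be the corridor domain, and let $k$, $r$, and $c$ be arbitrary.*

1. *For every $C_k$-invariant value function over $D[r,c]$, some instance in $\mathcal Q_{\mathrm{par}}$ has a maximal greedy trajectory that never reaches the goal.*
2. *No $C_k$-invariant value function over $D$ solves $\mathcal Q_{\mathrm{par}}$ with a closed list.*

*In contrast, a two-layer R-GNN with registers and a closed list solves $\mathcal Q_{\mathrm{par}}$ optimally.*

*Proof.* The last claim follows from Theorem 8. For the others, take $H$ of treewidth at least $2(k+1)$, and an instance with $r+2$ odd corridors.

Call a corridor *untouched* if the agent is not in it and no register points into it. An untouched corridor has no Chosen atoms, and at least one odd corridor is always untouched.

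Suppose that the even corridor $E$ and an odd corridor $O$ are untouched, and let $o$ be an object of $E$. Play the game of Lemma 7 with $k+1$ pebbles, leaving one pair fixed on $o$ and its image $o'$. This shows that $E$ with a unary atom on $o$ is $C_k$-equivalent to $O$ with the same atom on $o'$. If $o$ is the entrance of $E$, then $o'$ is the entrance of $O$.

Now compare the two whole states obtained by placing this atom on $o$ or on $o'$. Duplicator plays the marked $E$ against the marked $O$, and the unmarked $O$ against the unmarked $E$, with the identity elsewhere. Doors are preserved because entrances are mapped to entrances. The two states are thus $C_k$-equivalent and have the same value.

For part 1, a transition of $D[r,c]$ can touch an untouched $E$ only by loading one of its objects $o$. Loading $o'$ instead has the same value. So whenever there is a successor, there is a greedy one that leaves $E$ untouched. The resulting maximal trajectory never reaches the goal.

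For part 2, entering $E$ from the hall has the same value as entering an odd corridor. Some run therefore begins by entering an odd corridor. It can leave only through the initial state, which is already visited. ∎

The extension $D[r,c]$ is itself a STRIPS domain. So there is a domain, and a class of its instances, where no $k$-GNN value function defines a general policy in the usual greedy sense, yet a plain R-GNN solves every instance when visited states are excluded.

## Conclusions

The expressive power of a learned policy depends on how it is executed, as well as on the network that scores states. With registers and the rule against revisiting states, a plain two-layer R-GNN executes every polynomial-time general policy. With only one of the two, no $C_k$ suffices. Unary predicates can thus replace embeddings of tuples, provided that the policy can change them and a closed list is kept. The cost moves from the size of the network to the number of internal steps.

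These are results about representation. We have not shown that training finds such value functions, and the number of internal steps, though polynomial, can far exceed the limits used in current experiments. It remains open whether short internal computations of this kind can be learned, and how far the two assumptions in the third part of Theorem 9 can be weakened.
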